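# An optimal-rate Simplex algorithm for nonstationary infinite-horizon Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonstationary infinite-horizon Markov decision process (MDP) with $S$ states, $A$ actions and discount factor $\alpha$ can be written as a linear program with countably many variables and constraints. Ghate and Smith gave a finitely implementable Simplex algorithm for this program. They proved that it converges in value and approaches the set of optimal extreme points. We strengthen this theorem in four ways. (1) The worst-case error of their algorithm after $k$ pivots is $\exp(-k^{1/2+o(1)})$, and its iterates need not converge. (2) A different pivot rule, still finitely implementable and strictly improving, has error at most $\alpha^{k/S-O(\sqrt k)}$, and its iterates always converge to one optimal extreme point. No rule achieves a smaller base than $\alpha^{1/S}$. (3) On every instance, $(A-1)k$ pivots of this rule attain, up to a squared logarithmic factor, the smallest error that any $k$ pivots can attain. The factor $A-1$ is best possible for deterministic rules. (4) Monotone convergence to one optimal policy extends to countable-state MDPs with unbounded costs, including undiscounted ones that satisfy a tail condition.

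## 1 Introduction

Nonstationary infinite-horizon MDPs model sequential decisions whose data vary over time. In each period $n\in\mathbb N=\{1,2,\ldots\}$, a system occupies a state $s\in\mathcal S=\{1,\ldots,S\}$ and an action $a\in\mathcal A=\{1,\ldots,A\}$ is selected, where $A\ge2$. This costs $c_n(s,a)\in[0,c]$ and moves the system to state $s'$ with probability $p_n(s'|s,a)$. The aim is to minimize expected total cost, discounted by $\alpha\in(0,1)$. An instance contains infinitely many numbers, so an algorithm must base each move on a finite part of it.

**Simplex methods for infinite-horizon problems:** Ghate and Smith [4] formulated this problem as a countably infinite linear program (CILP) and designed a Simplex algorithm whose pivots need finite data and strictly improve the objective. Their main result, Theorem 5.3, states that the objective values converge to the optimum and that the distance to the set of optimal extreme points tends to zero. Convergence of the iterates is obtained when the optimum is unique.

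Later work carried value convergence to countable-state discounted MDPs [8], to more general CILPs [2], and, without finite implementability, to locally convex spaces [12]. The last of these again assumes uniqueness to obtain convergence of iterates. Lee's dissertation [7] gives convergence rates for the algorithm of [4] under a particular pivot rule, as well as ways to accelerate it. We could not consult its precise bounds. However, our Theorem 4.4 limits every possible bound for the rule of [4], and Proposition 5.5(a) does so for all rules.

**Challenges in bounding the number of pivots:** Ye [13] bounded the number of pivots for finite stationary MDPs by showing that suboptimal actions are discarded permanently at a steady pace. Here there are infinitely many actions to discard, and a pivot certified with finite data may improve the true objective by very little. Moreover, a change in a distant period can reverse the ranking of actions in all earlier periods, and this can happen infinitely often.

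**Contributions of this paper:** Theorems 4.1 and 4.4 determine the worst-case number of pivots that the algorithm of [4] needs to reach error $\epsilon$. For fixed $S$, $A$, $\alpha$ and $c$, it is $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$, and it can be $\Omega(\log^2(1/\epsilon))$. Our main result, Theorem 5.1, reduces this number to
$$(1+o(1))\,S\,\frac{\log(1/\epsilon)}{\log(1/\alpha)},$$
which is optimal including the leading constant. The same theorem gives convergence of the iterates without uniqueness, and near-optimality on every individual instance. Theorem 6.2 treats countable-state MDPs.

Several ingredients have earlier sources. Tests that certify an action as suboptimal go back to MacQueen [9], and were used with growing horizons by Bès and Lasserre [1]. Backward sweeps of pivots appear in the implementation of the Shadow Simplex method [3] described in [4], where they need not be improving. Short pivot paths to a known target in finite Leontief systems are due to Grinold [5]. Tie-breaking rules can make finite-horizon solutions converge when there are several optima [11]. Our analysis of the original rule builds on Ye's observation that a nearly optimal policy cannot use a very suboptimal action.

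## 2 The CILP formulation and its extreme points

Let $C_n(s,a)=\alpha^{n-1}c_n(s,a)$. With the convention $x_0=0$, the CILP of [4] is
$$(D)\qquad \min\ f(x)=\sum_{n,s,a}C_n(s,a)x_n(s,a)$$
$$\sum_a x_n(s,a)-\sum_{s',a}p_{n-1}(s|s',a)x_{n-1}(s',a)=1\quad(n\in\mathbb N,\ s\in\mathcal S),\qquad x\ge0 .$$
Pairs $(n,s)$ are *nodes* and triples $(n,s,a)$ are *hyperarcs*. A *policy* $\pi$ assigns an action $\pi_n(s)$ to each node. Convergence of flows refers to the product topology.

For a horizon $h\in\mathbb N\cup\{\infty\}$, let $y^{\pi,h}_n(s)$ be the expected sum of the costs $C$ in periods $n,\ldots,h$ when $\pi$ is followed from $(n,s)$. It is zero if $n>h$. Let $y^{*,h}_n(s)$ be its minimum over $\pi$. We omit the superscript $h$ when $h=\infty$.

Write $(P_av)_n(s)=\sum_{s'}p_n(s'|s,a)v_{n+1}(s')$. For $n\le h$, define the *reduced cost* and the *gap* of a hyperarc by
$$\gamma^{\pi,h}_n(s,a)=C_n(s,a)+(P_ay^{\pi,h})_n(s)-y^{\pi,h}_n(s),$$
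$$\delta^{h}_n(s,a)=C_n(s,a)+(P_ay^{*,h})_n(s)-y^{*,h}_n(s).$$
The reduced cost of $\pi_n(s)$ is zero. By standard dynamic programming [10], gaps are nonnegative, every node has an action of gap zero, and a policy that uses only such actions attains $y^{*,h}$ at all nodes.

We use the following facts from [4, Sections 3 and 4]. The extreme points of $(D)$ correspond one-to-one to policies: $x^\pi$ has positive flow exactly on the *basic* hyperarcs $(n,s,\pi_n(s))$. Its flows in period $n$ depend only on the actions in periods $1,\ldots,n$. Its objective value is $f(\pi)=\sum_{n,s}y^\pi_n(s)$, and the optimal value is $f^*=\sum_{n,s}y^*_n(s)$.

A *pivot* changes the action at one node. An algorithm starts from a finitely described policy $\pi^0$. We write $\pi^k$, $x^k$ and $f^k$ for its policy, extreme point and objective value after $k$ pivots. If it makes only finitely many pivots, the last policy is repeated. We call $f(\pi)-f^*$ the *error* of $\pi$. As in [4], arithmetic on the data is exact.

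## 3 Truncation results

Take $c>0$. For integers $m\ge0$, put
$$\tau_m=\frac{c\,\alpha^m}{1-\alpha},\qquad \epsilon_m=S\tau_m\Big(m^2+2m+\frac1{1-\alpha}\Big),$$
and let $\tau_\infty=0$. Let $e^{\pi,h}=y^{\pi,h}-y^{*,h}\ge0$. Total cost from period $n$ onward is at most $\tau_{n-1}$, so
$$e^\pi_n(s)\le\tau_{n-1},\qquad \delta_n(s,a)\le\tau_{n-1},\qquad f(\pi)-f^*\le\epsilon_0. \tag{1}$$
Subtracting the definition of reduced cost from that of gap gives, for $n\le h$,
$$e^{\pi,h}_n(s)=\delta^h_n(s,a)-\gamma^{\pi,h}_n(s,a)+(P_ae^{\pi,h})_n(s). \tag{2}$$
Taking $a=\pi_n(s)$ and $h=\infty$ yields
$$\delta_n(s,\pi_n(s))\le e^\pi_n(s)\le f(\pi)-f^*. \tag{3}$$

**Lemma 3.1.** *Let $m\in\mathbb N$ and $m\le h\le\infty$. In periods $n\le m$, each entry of $e^{\pi,h}$, $\gamma^{\pi,h}$ and $\delta^h$ differs from its counterpart for horizon $m$ by at most $\tau_m-\tau_h$.*

*Proof.* In Appendix A. □

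A pivot that is certified at one horizon therefore makes definite progress at every longer finite horizon.

**Lemma 3.2.** *Suppose $n\le m$ and $\gamma^{\pi,m}_n(s,a)<-\tau_m$. Let $\pi'$ result from pivoting $(n,s,a)$ into the basis. For every $h$ with $m\le h\le\infty$, we have $y^{\pi',h}\le y^{\pi,h}$ at all nodes, and $y^{\pi',h}_n(s)<y^{\pi,h}_n(s)-\tau_h$. In particular, $f(\pi')<f(\pi)$.*

*Proof.* In Appendix B. □

The next lemma turns a condition at individual nodes into an error bound.

**Lemma 3.3.** *Let $m\in\mathbb N$ and $m\le h\le\infty$. Suppose every node $(n,s)$ with $n\le m$ has an action $a$ such that $\delta^h_n(s,a)-\gamma^{\pi,h}_n(s,a)\le2\tau_m$. Then $e^\pi\le(2m+1)\tau_m$ at all nodes, and $f(\pi)-f^*\le\epsilon_m$.*

*Proof.* In Appendix C. □

## 4 Convergence rate of the Ghate–Smith algorithm

In our notation, the algorithm of [4] finds the least horizon $m=m(k)\ge1$ for which
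$$\min_{n\le m,\ s,\ a}\gamma^{\pi^k,m}_n(s,a)<-\tau_m, \tag{4}$$
and pivots a minimizer into the basis. Ties are broken arbitrarily. If there is no such horizon, then $m(k)=\infty$ and no further pivot occurs.

**Theorem 4.1.** *For every $N\ge1$, the Ghate–Smith algorithm satisfies $f^k-f^*\le\epsilon_N$ whenever*
$$k\ge K_N:=\frac{2S^2AN^2(2+\ln N)}{\alpha(1-\alpha)}.$$
*Consequently, there are $K,\kappa>0$, depending only on $S,A,\alpha,c$, such that $f^k-f^*\le K\exp(-\kappa\sqrt{k/\ln k})$ for all $k\ge2$.*

The proof uses two lemmas. Let $k_m$ be the least $k$ with $m(k)>m$, so that $0=k_0\le k_1\le\cdots$. When $k_m$ is finite, let $E_m=\sup_{n,s}e_n^{\pi}(s)$ for $\pi=\pi^{k_m}$.

**Lemma 4.2.** *Every $k_m$ is finite, and $k_{m+1}-k_m\le S(m+1)\big(1+\frac{E_m}{\alpha\tau_m}\big)$.*

*Proof.* Suppose $k_m$ is finite, and consider the nonnegative quantity
$$\Phi(\pi)=\sum_{n\le m+1}\sum_s e^{\pi,m+1}_n(s).$$
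Lemma 3.1 gives $\Phi(\pi^{k_m})\le S(m+1)(E_m+\tau_{m+1})$. For $k_m\le k<k_{m+1}$ we have $m(k)\le m+1$. By Lemma 3.2 with $h=m+1$, the pivot from $\pi^k$ lowers $\Phi$ by more than $\tau_{m+1}=\alpha\tau_m$. This proves the bound, and finiteness follows by induction. □

A single ratio $E_m/\tau_m$ is at most $2m+1$, as we show below. On average these ratios are much smaller.

**Lemma 4.3.** *We have $f^{k_m}-f^*\le\epsilon_m$ for all $m$. Moreover, for $N\ge1$ and $\Lambda=2(2+\ln N)/(1-\alpha)$,*
$$\sum_{m=0}^{N-1}\frac{E_m}{\tau_m}\le N+S(A-1)N\Lambda .$$

*Proof.* Let $m\ge1$ and $\pi=\pi^{k_m}$. Test (4) fails at horizon $m$, so $\gamma^{\pi,m}\ge-\tau_m$ in periods $n\le m$. Apply Lemma 3.3 with $h=m$, choosing at each node an action with $\delta^m=0$. This gives $f(\pi)-f^*\le\epsilon_m$ and $E_m\le(2m+1)\tau_m$. Both bounds also hold for $m=0$, by (1).

By Lemma 3.1, $\gamma^\pi\ge-2\tau_m$ in periods $n\le m$. Apply (2) with $h=\infty$, once to an action of gap zero and once to $\pi_n(s)$. For $n\le m$ we obtain
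$$e^\pi_n(s)\le\min\{2\tau_m,\ \delta_n(s,\pi_n(s))\}+\max_{s'}e^\pi_{n+1}(s'). \tag{5}$$
If $m<N$, then (3) gives $\delta_n(s,\pi_n(s))\le E_m\le2N\tau_m$. Define $\phi(t)=\min\{t,2\}$ for $0\le t\le2N$, and $\phi(t)=0$ for $t>2N$. Iterating (5), and using (1) in periods after $m$, we get
$$\frac{E_m}{\tau_m}\le1+\sum_{n\le N}\sum_{s,a}\phi\Big(\frac{\delta_n(s,a)}{\tau_m}\Big)\qquad(0\le m<N). \tag{6}$$

Fix $d>0$. The numbers $d/\tau_m$ increase geometrically with ratio $1/\alpha$. Those that are at most $2$ sum to at most $2/(1-\alpha)$. The number lying in $(2,2N]$ is at most
$$1+\frac{\ln N}{\ln(1/\alpha)}\le\frac{1+\ln N}{1-\alpha}.$$
Hence $\sum_m\phi(d/\tau_m)\le\Lambda$. At most $S(A-1)N$ hyperarcs in the first $N$ periods have positive gap. Summing (6) over $m$ proves the lemma. □

We now complete the proof of Theorem 4.1. The two lemmas and $\Lambda\ge2$ give
$$k_N\le SN\Big(N+\frac{N+S(A-1)N\Lambda}{\alpha}\Big)\le\frac{S^2AN^2\Lambda}{\alpha}=K_N.$$
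The first claim follows because $f^k$ is nonincreasing. For the second, take $N=\lfloor\eta\sqrt{k/\ln k}\rfloor$. If $\eta>0$ is small enough in terms of $S,A,\alpha$, then $N=0$ or $K_N\le k$. In both cases $f^k-f^*\le\epsilon_N=O(\alpha^{N/2})$. □

The power $1/2$ of $k$ cannot be improved. The same example shows that uniqueness cannot be dropped from [4, Corollary 5.9].

**Theorem 4.4.** *Let $\alpha\in(0,1)$, and let $q\ge2$ be an integer with $\alpha^q<1/2$. There are an instance with $S=3$, $A=2$, $c=1$ and an initial policy such that, under any tie-breaking, the Ghate–Smith algorithm satisfies*
$$f^k-f^*\ge\alpha^{\sqrt{2qk}+2q}\quad\text{for all }k,$$
*and the sequence $x^k$ does not converge.*

*Proof.* In Appendix D. □

## 5 Elimination Simplex algorithm

In the example behind Theorem 4.4, most pivots exchange one optimal action for another. To prevent this, we require two certificates for a pivot. The entering action must improve the current policy, and the leaving action must be suboptimal in the infinite-horizon problem.

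**An elimination Simplex algorithm**

1. Initialize: Set $\pi=\pi^0$ and the round counter $m=1$.

2. Select candidates: Set $h=m^2$. Compute $\delta^h$ and $y^{\pi,h}_{m+1}$ by backward recursion. For each node with $n\le m$, choose an action $b_n(s)$ with $\delta^h_n(s,b_n(s))=0$.

3. Sweep: For $n=m,m-1,\ldots,1$, and for each $s\in\mathcal S$:

   (a) Compute $\gamma^{\pi,h}_n(s,b_n(s))$ from $y^{\pi,h}_{n+1}$.

   (b) Pivot by setting $\pi_n(s)=b_n(s)$ if
   $$\delta^h_n(s,\pi_n(s))>2\tau_m\quad\text{and}\quad\gamma^{\pi,h}_n(s,b_n(s))<-\tau_m. \tag{7}$$

   (c) Record $y^{\pi,h}_n(s)$ for the resulting policy.

4. Increase $m$ by one and return to Step 2.

Round $m$ reads $m^2$ periods of data and takes $O(S^2Am^2)$ operations. Unlike the algorithm of [4], this one solves a finite-horizon problem in order to select candidates. It adopts a candidate only when (7) holds.

To measure performance on a given instance, define
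$$\Delta_k=\inf\{f(\pi)-f^*:\ \pi\text{ differs from }\pi^0\text{ at no more than }k\text{ nodes}\}.$$
No method has error below $\Delta_k$ after $k$ pivots, even if it knows all the data in advance. The following is our main result.

**Theorem 5.1.** *For every instance and every $\pi^0$, the elimination Simplex algorithm has the following properties.*

*(i) Every pivot strictly lowers $f$, and a hyperarc that leaves the basis never returns.*

*(ii) The sequence $x^k$ converges to an optimal extreme point of $(D)$.*

*(iii) If $k\ge S(m+4\sqrt m)$, then $f^k-f^*\le\epsilon_m$. Hence $f^k-f^*\le\alpha^{k/S-O(\sqrt k)}$, where the implied constant depends only on $S,\alpha,c$.*

*(iv) If $\Delta_k=0$, then $x^{(A-1)k}$ is optimal. If $\Delta_k>0$, put $L=\max\{0,\log_{1/\alpha}(\tau_0/\Delta_k)\}$. Then*
$$f^j-f^*\le\frac S\alpha\Big(L^2+2L+\frac1{1-\alpha}\Big)\Delta_k\qquad\text{for all } j\ge\min\{(A-1)k,\ k+4S\sqrt L\}.$$

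We prove three lemmas first. They concern a single pivot, the outcome of a round, and the total number of pivots.

**Lemma 5.2.** *Suppose a pivot in round $m$ replaces $a$ by $b$ at node $(n,s)$. Then $f$ strictly decreases, and*
$$\delta_n(s,b)\le\tau_{m^2}\le\tau_m<\delta_n(s,a).$$

*Proof.* Since $h=m^2\ge m$, the second test in (7) gives $\gamma_n^{\pi,h}(s,b)<-\tau_h$. Thus $f$ decreases by Lemma 3.2. Lemma 3.1 gives $|\delta-\delta^h|\le\tau_h$. Hence $\delta_n(s,b)\le\tau_h$, and the first test gives $\delta_n(s,a)>2\tau_m-\tau_h\ge\tau_m$. □

The first test rejects many improving pivots. The next lemma shows that this does not spoil the error bound.

**Lemma 5.3.** *The policy $\pi$ at the end of round $m$ satisfies $f(\pi)-f^*\le\epsilon_m$.*

*Proof.* Fix a node $(n,s)$ with $n\le m$. Its reduced costs depend on the policy only through the action at $(n,s)$ and the actions in later periods. None of these changes during the rest of the round once the sweep has processed $(n,s)$. There are three cases.

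- If a pivot was made at $(n,s)$, then $\delta^h-\gamma^{\pi,h}=0$ for the action $b_n(s)$.
- If the first test failed, then $\delta^h-\gamma^{\pi,h}\le2\tau_m$ for the action $\pi_n(s)$.
- If the second test failed, then $\delta^h-\gamma^{\pi,h}\le\tau_m$ for the action $b_n(s)$.

Lemma 3.3 now applies. □

Let $\nu_m$ be the number of pivots in rounds $1,\ldots,m$, with $\nu_0=0$. Let
$$B_m=\{(n,s):\delta_n(s,\pi^0_n(s))>\tau_m\}.$$
By (1), $|B_m|\le Sm$.

**Lemma 5.4.** *For every $m$, we have $\nu_m\le\min\{(A-1)|B_m|,\ |B_m|+4S\sqrt m\}$.*

*Proof.* The first pivot at a node removes the action of $\pi^0$. If this happens in a round $r\le m$, then that action has gap greater than $\tau_r\ge\tau_m$, so the node lies in $B_m$. By Lemma 5.2, each pivot at a node strictly lowers the gap of its basic action. A node therefore has at most $A-1$ pivots, which gives the first bound.

Now let $r_0<r_1<\cdots$ be the rounds with a pivot at $(n,s)$. Then $r_0\ge n$. The action that enters in round $r_i$ and leaves in round $r_{i+1}$ has gap at most $\tau_{r_i^2}$ and greater than $\tau_{r_{i+1}}$. Therefore
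$$r_{i+1}\ge r_i^2+1\ge2r_i,$$
and so $r_i\ge2^{i-1}n^2$ for $i\ge1$. For each $i\ge1$, at most $S\sqrt m\,2^{-(i-1)/2}$ nodes can thus have $r_i\le m$. The sum of these numbers over $i\ge1$ is at most $4S\sqrt m$. Adding the first pivots gives the second bound. □

We can now prove Theorem 5.1. Part (i) follows from Lemma 5.2, because the gap of the basic action at a node strictly decreases whenever that action changes. Lemma 5.3, (1) and monotonicity give
$$f^j-f^*\le\epsilon_m\quad\text{whenever } j\ge\nu_m. \tag{8}$$
Lemma 5.4 gives $\nu_m\le S(m+4\sqrt m)$, which proves the first claim in (iii). For large $k$, the choice $m=\lfloor k/S-4\sqrt{k/S}\rfloor$ proves the second.

By (i), the action at each node is eventually constant. Let $\bar\pi$ be the limiting policy. Flows in period $n$ depend on finitely many actions, so $x^k\to x^{\bar\pi}$. For each node, (3) gives $\delta_n(s,\bar\pi_n(s))\le f^k-f^*$ for all large $k$, and the right side tends to zero. Thus $\bar\pi$ uses only actions of gap zero and is optimal. This proves (ii).

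For (iv), we claim that
$$\Delta_k\le\tau_m\quad\Longrightarrow\quad|B_m|\le k. \tag{9}$$
Suppose $|B_m|>k$. Every policy that differs from $\pi^0$ at no more than $k$ nodes then agrees with $\pi^0$ somewhere in $B_m$. Since $B_m$ is finite, (3) gives
$$\Delta_k\ge\min_{(n,s)\in B_m}\delta_n(s,\pi_n^0(s))>\tau_m,$$
which proves (9).

If $\Delta_k=0$, then (9) and Lemma 5.4 give $\nu_m\le(A-1)k$ for every $m$. Letting $m\to\infty$ in (8) shows that $x^{(A-1)k}$ is optimal.

If $\Delta_k>0$, take $m=\lfloor L\rfloor$. Then $\tau_m\le\Delta_k/\alpha$, so $\epsilon_m$ is at most the error bound in (iv). If $m=0$, then $\nu_m=0$. Otherwise $\Delta_k\le\tau_m$, and (9) and Lemma 5.4 give $\nu_m\le\min\{(A-1)k,\ k+4S\sqrt L\}$. In both cases (8) finishes the proof of Theorem 5.1. □

A geometric rate does not need a quadratic forecast. If Step 2 uses $h=2m$, the proof of Lemma 5.4 gives $r_i\ge2^in$ and hence $\nu_m\le2Sm$. Error $\epsilon_m$ is then reached with $2m$ periods of data and $O(S^2Am^2)$ operations in total.

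Neither the base $\alpha^{1/S}$ in (iii) nor the factor $A-1$ in (iv) can be lowered.

**Proposition 5.5.** *(a) For all $S,A,\alpha,c$, there are an instance and an initial policy with $\Delta_k\ge c\,\alpha^{k/S}$ for every $k$.*

*(b) Let $S=A$. Consider any deterministic method that makes strictly improving pivots, reads finitely many periods before each pivot, and converges in value on every instance. For each $k\ge1$, there are an instance and an initial policy with $\Delta_k=0$ for which the method's iterate $x^j$ is not optimal for any $j<(A-1)k$.*

*Proof.* In Appendix E. □

## 6 Countable-state MDPs

The two certificates remain useful when there are no stages. Consider a stationary MDP with states $i\in\mathbb N$, finite action sets, real costs $c(i,a)$, and discount factor $\alpha\in(0,1]$. In this section, put
$$P_av(i)=\alpha\sum_jp(j|i,a)v(j),\qquad Uv(i)=\max_aP_av(i).$$

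**Assumption 6.1.** *There is a function $W:\mathbb N\to[0,\infty)$ such that:*

*(a) under every policy, possibly randomized and history-dependent, the expected total discounted absolute cost from state $i$ is at most $W(i)$;*

*(b) for each $i$, $U^rW(i)$ is finite for all $r$ and tends to zero as $r\to\infty$;*

*(c) each of the numbers $W(i)$ and $P_aW(i)$ can be computed finitely.*

Condition (b) is a tail condition of the kind used by Hordijk [6]. The usual assumptions for unbounded discounted costs [10, Section 6.10], on which [8] builds, provide a weight function $w$ with $|c(i,a)|\le w(i)$, $Uw\le\beta w$ and $U^Jw\le\lambda w$, for some $\beta$, $J$ and $\lambda<1$. They imply (a) and (b) with
$$W=\frac{1+\beta+\cdots+\beta^{J-1}}{1-\lambda}\,w.$$
Condition (c) is needed only for finite implementation. It is automatic when $\alpha<1$ and costs have a known bound.

**Theorem 6.2.** *Under Assumption 6.1, there is an algorithm that starts from any finitely described stationary policy and changes one action at a time, using finite data and computation for each change. Each change strictly lowers the expected cost from the state concerned and raises it from no state. A discarded action never returns. The policies converge pointwise to an optimal policy, and their expected costs converge pointwise to the optimal cost.*

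*Proof.* In Appendix F. □

## 7 Conclusions and future work

Requiring a certificate for the leaving action changes the worst-case error of the infinite-horizon Simplex method from $\exp(-k^{1/2+o(1)})$ to the optimal $\alpha^{(1+o(1))k/S}$. It also makes the iterates converge without a uniqueness assumption.

Three questions remain. Theorems 4.1 and 4.4 differ by a factor of order $\sqrt{\ln k}$ in the exponent. We do not know whether the squared logarithm in Theorem 5.1(iv) is necessary. Finally, Proposition 5.5(b) concerns deterministic rules, and randomization might reduce the factor $A-1$.

## A Proof of Lemma 3.1

Along any trajectory, the costs in periods $m+1,\ldots,h$ sum to a number in $I=[0,\tau_m-\tau_h]$. Thus every entry of $y^{\pi,h}-y^{\pi,m}$ lies in $I$. Minimizing over $\pi$ shows the same for $y^{*,h}-y^{*,m}$. Averages of such entries also lie in $I$. The change in each entry of $e$, $\gamma$ or $\delta$ is therefore a difference of two numbers in $I$. □

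## B Proof of Lemma 3.2

Lemma 3.1 gives $\gamma^{\pi,h}_n(s,a)<-\tau_m+(\tau_m-\tau_h)=-\tau_h$. The pivot leaves values unchanged in periods after $n$ and at the other nodes of period $n$. It changes the value at $(n,s)$ by exactly $\gamma^{\pi,h}_n(s,a)$. In each earlier period, the change at a node is an average of the changes in the following period, so it is nonpositive by backward induction. Summing over nodes with $h=\infty$ gives $f(\pi')<f(\pi)$. □

## C Proof of Lemma 3.3

We have $e^{\pi,h}_{m+1}\le y^{\pi,h}_{m+1}\le\tau_m-\tau_h$. For $n\le m$, identity (2) gives
$$\max_se^{\pi,h}_n(s)\le2\tau_m+\max_se^{\pi,h}_{n+1}(s).$$
Iterate this inequality, and then pass from horizon $h$ to $\infty$ by Lemma 3.1. The result is $e^\pi_n(s)\le(2(m-n)+3)\tau_m$ for $n\le m$. For $n>m$, (1) gives $e_n^\pi(s)\le\tau_{n-1}\le\tau_m$. This proves the first claim. The second follows by summing these bounds, since
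$$\sum_{n=1}^m(2(m-n)+3)=m^2+2m,\qquad\sum_{n>m}\tau_{n-1}=\frac{\tau_m}{1-\alpha}.\qquad\square$$

## D Proof of Theorem 4.4

States 1 and 2 are absorbing under both actions. In state 3, action $a$ leads to state $a$. For $j\ge1$, let $w_j=\alpha^{jq}$, and let $\ell_j$ be 1 for odd $j$ and 2 for even $j$. *Block* $j$ consists of the two *tolls*
$$C_{jq}(\ell_j,1)=C_{jq+1}(\ell_j,1)=w_j.$$
Their undiscounted values are $\alpha$ and $1$. All other costs are zero, so $f^*=0$. The initial policy uses action 1 everywhere.

In states 1 and 2 both actions have the same successor, so a reduced cost there is a difference of immediate costs. Hence the only pivots in these states remove a toll by switching to action 2. Such a pivot has reduced cost $-w_j$ at every horizon that includes its period, and it is never reversed. Every toll is eventually removed, because $f^k\to0$ by Theorem 4.1. The algorithm chooses a most negative reduced cost, so no toll of a block is removed while a toll of an earlier block remains.

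Let $t_j$ be the index of the policy from which the first toll of block $j$ is removed. Put $\pi=\pi^{t_j}$ and $m=m(t_j)$. Under $\pi$, exactly the tolls of blocks $j,j+1,\ldots$ remain. Test (4) gives $w_j>\tau_m>\alpha^m$, so $m\ge jq+1$.

Let $u_i$ be the total toll of block $i$ in periods up to $m$. Then $u_j=2w_j$, $u_{j+1}\le2\alpha^qw_j$, and the $u_i$ are nonincreasing. For $n<jq$, it follows that
$$y^{\pi,m}_{n+1}(\ell_j)-y^{\pi,m}_{n+1}(\ell_{j+1})=\sum_{i\ge j}(-1)^{i-j}u_i\ge2w_j(1-\alpha^q)>w_j.$$
If $\pi_n(3)=\ell_j$, the other action at $(n,3)$ would thus have reduced cost below $-w_j$. This contradicts the choice of pivot. Therefore
$$\pi^{t_j}_n(3)=\ell_{j+1}\qquad\text{for all }n<jq.$$

In particular, $x^{t_j}_1(3,2)$ alternates between 1 and 0, so $x^k$ does not converge. Also, between $t_j$ and $t_{j+1}$, the action changes at each of these $jq-1$ nodes and two tolls are removed. Hence $t_{j+1}-t_j\ge jq$, which gives $t_j\ge q(j-1)^2/2$. Given $k$, take $j=\lceil\sqrt{2k/q}\,\rceil+1$. Then $t_j\ge k$, and
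$$f^k\ge f^{t_j}\ge w_j\ge\alpha^{\sqrt{2qk}+2q}.\qquad\square$$

## E Proof of Proposition 5.5

In both parts, $\pi^0$ uses action 1 everywhere.

(a) Make every state absorbing. Let action 1 cost $c$ and let all other actions cost zero, so that $f^*=0$. A policy that differs from $\pi^0$ at no more than $k$ nodes uses action 1 in some period $n\le\lfloor k/S\rfloor+1$. Its error is at least $c\,\alpha^{n-1}\ge c\,\alpha^{k/S}$.

(b) We use four kinds of period. Costs are zero and the state is unchanged, except as specified.

- An *idle* period has no exceptions.
- In a *toll on $a$*, every action in state $a$ costs $c$.
- In a *fork*, action $a$ in state 1 leads to state $a$.
- In a *merge*, every action in every state leads to state 1.

Actions matter only in state 1 of a fork. Call $a$ *free* at a fork if no toll on $a$ occurs between that fork and the next merge (or at any later time, if no merge follows). When some action is free, the free actions are exactly those of gap zero.

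A finite list of periods defines an instance when followed by idle periods forever. We maintain such a list and an integer $t$ with the following property: the method makes its first $t$ pivots without reading beyond the list. By determinism, these pivots are the same for every extension of the list. Start with the empty list and $t=0$.

Append a fork, and repeat the following three steps $A-1$ times.

1. Let $a$ be the action of $\pi^t$ at this fork, which is currently free. Append a toll on $a$.
2. Run the method on the new instance. Some action is still free, so value convergence and (3) show that a later policy uses a free action at the fork. Replace $t$ by the index of the first such policy after $\pi^t$.
3. Append idle periods until the list contains every period read during the first $t$ pivots.

Then append a merge. Carry out this whole construction $k$ times.

Each execution of Step 2 increases $t$, so at the end $t\ge(A-1)k$. By the last choice of $t$, the policy $\pi^{t-1}$ uses an action that is not free at the last fork. It is therefore not optimal, and by monotonicity no earlier policy is optimal. On the other hand, selecting the free action at each of the $k$ forks turns $\pi^0$ into an optimal policy. Thus $\Delta_k=0$. □

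## F Proof of Theorem 6.2

Let $y^\pi$ be the expected total cost of a stationary policy $\pi$, and let $y^*$ be the infimum over all policies. Let $T$ be the Bellman operator, $Tv(i)=\min_a\{c(i,a)+P_av(i)\}$, and let $T_\pi$ be its restriction to the actions of $\pi$.

By Assumption 6.1(a), the total cost and the $r$-period cost of any policy differ by at most $U^rW$. Hence $T^r0\to y^*$ by (b). Since $|T^r0|\le W$, dominated convergence gives $y^*=Ty^*$. Likewise $y^\pi=T_\pi y^\pi$. Define
$$\delta(i,a)=c(i,a)+P_ay^*(i)-y^*(i),\qquad\gamma^\pi(i,a)=c(i,a)+P_ay^\pi(i)-y^\pi(i),$$
and let $e^\pi=y^\pi-y^*$. Then $\min_a\delta(i,a)=0$, $0\le e^\pi\le2W$, and
$$e^\pi(i)=\delta(i,a)-\gamma^\pi(i,a)+P_ae^\pi(i). \tag{10}$$

*Finite approximation.* Fix an integer $M$, and set $v_0=0$ and $z_0=W$. Define
$$\big(v_{r+1}(i),z_{r+1}(i)\big)=\begin{cases}\big(Tv_r(i),\,Uz_r(i)\big),&i\le M,\\ \big(0,\,W(i)\big),&i>M.\end{cases}$$
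Because $|Tu-Tv|\le U|u-v|$, induction gives $|y^*-v_r|\le z_r$. The functions $v_r$ and $z_r-W$ vanish beyond $M$, so by (c) this recursion needs finite data and computation.

The operator $U$ is monotone and subadditive, so $z_r\le\sum_{t=0}^rU^tW$ for every $M$. By (b), dominated convergence and induction on $r$, we have $z_r\to U^rW$ and $Uz_r\to U^{r+1}W$ pointwise as $M\to\infty$.

Given $i$ and $\eta>0$, enumerating the pairs $(M,r)$ therefore finds one with $z_r(i)+Uz_r(i)\le\eta$. For that pair, $c(i,a)+P_av_r(i)-v_r(i)$ is within $\eta$ of $\delta(i,a)$. Replacing $T$ by $T_\pi$ approximates $\gamma^\pi(i,a)$ in the same way.

*The algorithm.* In round $m=1,2,\ldots$, put $\eta=1/m$. For $i\le m$, compute estimates $\hat\delta(i,a)$ within $\eta$ of $\delta(i,a)$, and let $b(i)$ minimize $\hat\delta(i,\cdot)$. Then $\delta(i,b(i))\le2\eta$.

For the current policy $\pi$ and each $i\le m$, compute an estimate $\hat\gamma(i)$ within $\eta$ of $\gamma^\pi(i,b(i))$. If some $i\le m$ satisfies
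$$\hat\delta(i,\pi(i))>3\eta\quad\text{and}\quad\hat\gamma(i)<-\eta,$$
switch one such state to $b(i)$, recompute $\hat\gamma$, and test again. Otherwise end the round.

*Improvement.* A switch removes an action of gap greater than $2\eta$ and inserts one of gap at most $2\eta$. Thus no action returns, and every round is finite. The switch also has $\gamma^\pi(i,b(i))<0$. For the new policy $\pi'$, this means $T_{\pi'}y^\pi\le y^\pi$, with strict inequality at $i$. The functions $T_{\pi'}^ry^\pi$ are then nonincreasing in $r$, and they converge to $y^{\pi'}$ by (b). Hence $y^{\pi'}\le y^\pi$, with strict inequality at $i$.

*Convergence.* At the end of round $m$, each $i\le m$ satisfies $\delta(i,\pi(i))\le4\eta$ or $\gamma^\pi(i,b(i))\ge-2\eta$. Apply (10) with $a=\pi(i)$ in the first case and $a=b(i)$ in the second. This gives
$$e^\pi(i)\le\frac4m+Ue^\pi(i)\qquad(i\le m).$$
The functions $e^\pi$ decrease to a limit $\bar e$ with $0\le\bar e\le2W$. Dominated convergence gives $\bar e\le U\bar e$. Therefore $\bar e\le2U^rW$ for all $r$, and $\bar e=0$ by (b).

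Each state is switched finitely often, so the policies converge pointwise to some $\bar\pi$. By (10), $\delta(i,\pi(i))\le e^\pi(i)$, and so $\delta(i,\bar\pi(i))=0$ for every $i$. Applying (10) to $\bar\pi$ now gives $e^{\bar\pi}\le Ue^{\bar\pi}$. As before, this forces $e^{\bar\pi}=0$, so $\bar\pi$ is optimal. □
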